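# An Exact Condition for Cooperative Global Robust Stabilization of a Class of Nonlinear Multi-Agent Systems under Arbitrary Switching, and its Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear agents of relative degree one with exponentially input-to-state stable inverse dynamics and no growth restriction. Each agent measures one entry of $H(t)e$, where $e$ is the vector of outputs and $H(t)$ is an unobserved matrix that switches within a compact set. We determine which sets allow all such systems to be globally stabilized, uniformly in the switching, by causal distributed control laws with finite gain near the zero measurement. Under arbitrary switching, the exact condition is that no group of agents can be kept blind to a nonzero error of its own. For finite sets and for convex sets, this says only that every matrix is nonsingular. Under any positive average dwell time, nonsingularity is the exact condition for every compact set. One dynamic, time-varying control law proves sufficiency in all cases. It needs exact measurements, distinct labels, equal clock rates and a common bound on the agent dynamics. It does not use the matrices, the number of agents, the control directions or synchronized clocks. We apply it to the cooperative output regulation of minimum-phase agents in output feedback form with arbitrary relative degrees.

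**Keywords:** Cooperative control, global robust stabilization, multi-agent systems, arbitrary switching, universal control.

## 1 Introduction

The agents studied in this paper obey the cascade equations

$$
\dot Z_i=F_i(Z_i,e_i,d(t)),\qquad \dot e_i=G_i(Z_i,e_i,d(t))+b_i\bar u_i,\qquad i=1,\dots,N. \tag{1}
$$

Here $Z_i$ is a vector, the output $e_i$ and the input $\bar u_i$ are scalars, and $b_i\neq0$ is an unknown constant. The disturbance $d$ is piecewise continuous with values in a compact set $\mathbb D$. The functions $F_i,G_i$ are smooth and vanish at $(Z_i,e_i)=(0,0)$. Agent $i$ measures only the $i$th entry $e_{vi}$ of the virtual output

$$
e_v(t)=H(t)e(t),\qquad H(t)\in\mathcal H, \tag{2}
$$

where $\mathcal H$ is a nonempty compact set of real $N\times N$ matrices. The agents do not observe $H(t)$ and exchange no messages.

We use two classes of switching signals. The class $\mathcal S_{arb}$ contains all measurable maps $H:[0,\infty)\to\mathcal H$. The average dwell time class $\mathcal S_{ave}[\tau_d,N_0]$ contains the piecewise constant ones with at most $N_0+\ell/\tau_d$ discontinuities in each interval of length $\ell$ [8].

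A *distributed control law* is a list of causal maps $K_i:e_{vi}(\cdot)\mapsto\bar u_i(\cdot)$ from locally bounded measurable signals to locally integrable signals. It is *calm* if, for every $T>0$, there are $\delta,L>0$ such that, for all $i$ and $t\le T$,

$$
\sup_{[0,t]}|e_{vi}|\le\delta\quad\Longrightarrow\quad|\bar u_i(t)|\le L\sup_{[0,t]}|e_{vi}|. \tag{3}
$$

Smooth static laws that vanish at the origin are calm. So are forward complete, locally Lipschitz dynamic laws started at rest.

**Problem 1.** Given (1), (2) and a class $\mathcal S$ of switching signals, find a calm distributed control law and a class $\mathcal{KL}$ function $\beta$ with the following property. For every $H(\cdot)\in\mathcal S$, every $d$ and every initial state of (1), the closed loop has a unique solution on each interval $[0,T)$, and

$$
|(Z,e)(t)|\le\beta(|(Z,e)(0)|,t),\qquad t\ge0. \tag{4}
$$

Liu and Huang [16] posed this problem for static control laws and finite sets of $\mathcal M$-matrices, that is, matrices with nonpositive off-diagonal entries and eigenvalues in the open right half plane. Their solution requires the average dwell time to exceed a bound computed from multiple Lyapunov functions. It followed work on fixed networks [6], [21] and on undirected switching networks [15]. Average dwell time is also used for nonlinear synchronization in [4].

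Other results allow faster switching or weaker connectivity by restricting the agents or giving them more information. The agents are linear in [5], [22], non-expansive or globally Lipschitz in [25], and integrators with unknown control directions in [23]. The distributed observer designs [13], [17] cover nonlinear agents, but each agent measures its own state and receives observer variables from its neighbors.

These are sufficient conditions, and they do not show which hypotheses on $H(t)$ belong to the problem and which to the method of proof. For a known time-invariant linear plant, that question is answered by the theory of fixed modes [24], [1], [7]. We answer it for Problem 1, using the following notion. For $U\subseteq\{1,\dots,N\}$, let $[\xi,\zeta]$ be the vector with entries $\xi$ on $U$ and $\zeta$ on the complement $U^c$.

**Definition 1.** The set $\mathcal H$ is *revealing* if, for every nonempty $U$ and every nonzero $\xi\in\mathbb R^U$, there is $\zeta\in\mathbb R^{U^c}$ such that

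$$
(H[\xi,\zeta])_U\ne0\qquad\text{for all }H\in\mathcal H. \tag{5}
$$

In words, if a group has a nonzero error, the other agents can place their outputs so that some member of the group reads a nonzero value, whichever matrix is active. For $U=\{1,\dots,N\}$, the condition says that every matrix is nonsingular.

Under the assumption of [16] on the inverse dynamics, we prove the following.

1. Problem 1 is solvable for all systems (1) under arbitrary switching if and only if $\mathcal H$ is revealing.
2. A finite or convex $\mathcal H$ is revealing if and only if its members are nonsingular. Every compact set of $\mathcal M$-matrices is revealing. Some compact sets of nonsingular matrices are not.
3. Under any positive average dwell time, Problem 1 is solvable for all systems (1) if and only if the members of $\mathcal H$ are nonsingular.
4. One control law works in all the solvable cases. It does not depend on $N$, $\mathcal H$, $b_i$ or the dwell time.

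Thus, once dynamic control laws are admitted, neither the dwell time nor the $\mathcal M$-matrix hypothesis of [16] is needed for finite sets of nonsingular matrices. Our control law establishes solvability and is not meant as a practical design, since it searches exhaustively and has very large transients. We show that a control effort exponential in $N$ cannot be avoided in general.

Several ingredients are borrowed. Signalling through the plant goes back to [14], [1]. Searching until a controller succeeds is the principle of universal adaptive stabilization [3], [20], and shrinking thresholds are used in [2]. Our alarm mechanism is modelled on the content and discontent agents of Marden, Young and Pao [18], and (5) is an adversarial analogue of their interdependence condition. Our contribution is to identify (5) as the exact condition. We also make such a search work against an adversary, without a common time or scale, for agents that can escape in finite time.

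**Notation.** $|\cdot|$ is the maximum norm and $\|\cdot\|$ the induced matrix norm. Subscripts such as $x_U$ and $H_{UI}$ select entries and blocks. The number of elements of $\Sigma$ is $\#\Sigma$, convolution is $*$, and $\operatorname{sgn}0=0$.

## 2 Preliminaries

This section contains four lemmas. The first identifies large classes of revealing sets.

**Lemma 2.1.** *A compact set $\mathcal H$ of nonsingular matrices is revealing in each of the following cases:*

*(i) $\mathcal H$ has one-dimensional Hausdorff measure zero, for instance if it is finite or countable;*

*(ii) $\mathcal H$ is convex;*

*(iii) all principal minors of all its members are nonzero, for instance if the members are $\mathcal M$-matrices.*

*Proof:* In case (iii), take $\zeta=0$. The principal minors of an $\mathcal M$-matrix are positive [9, Section 2.5].

In the other two cases, suppose that (5) fails for some $U$ and $\xi\neq0$, and put $I=U^c$. By nonsingularity, $I\neq\emptyset$. For every $\zeta\in\mathbb R^I$, some $H\in\mathcal H$ satisfies

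$$
H_{UU}\xi+H_{UI}\zeta=0. \tag{6}
$$

Case (i): A matrix satisfying (6) has $H_{UI}\ne0$, since otherwise it would be block triangular with a singular diagonal block. Hence $\mathbb R^I$ is the union, over $i\in U$ and integers $k\ge1$, of the sets

$$
E_{ik}=\{\zeta:\ |\zeta|\le k,\ H_{iU}\xi+H_{iI}\zeta=0\text{ for some }H\in\mathcal H\text{ with }|H_{iI}|\ge1/k\}.
$$

The matrices in a set of diameter $\delta$ contribute to $E_{ik}$ only points of one bounded slab of width $O(\delta)$, with a constant depending on $k,\xi,N$. We can cover $\mathcal H$ by sets whose diameters have arbitrarily small sum. So every $E_{ik}$ has Lebesgue measure zero, a contradiction.

Case (ii): Let $\mathbb S$ be the unit sphere of $\mathbb R\xi\oplus\mathbb R^I$, a sphere of dimension $\#I$. For $z\in\mathbb S$, put

$$
Y(z)=\{(Hz)_I:\ H\in\mathcal H,\ (Hz)_U=0\}.
$$

By (6) and scaling, $Y(z)$ is nonempty when $z_U\neq0$. By compactness of $\mathcal H$, it is nonempty for all $z\in\mathbb S$. It is compact and convex, it does not contain $0$, and $Y(-z)=-Y(z)$.

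Choose a vector having positive inner product with all of $Y(z)$. Since the graph of $Y$ is compact, the same vector works on a neighborhood of $z$. A partition of unity gives a continuous map $l:\mathbb S\to\mathbb R^I$ with $l(z)^Ty>0$ for all $y\in Y(z)$. For these $y$ we also have $l(-z)^Ty<0$, so $l(z)\ne l(-z)$ for all $z$. This contradicts the Borsuk–Ulam theorem, by which a continuous map from a $k$-sphere to $\mathbb R^k$ takes equal values at some antipodal pair. □

For $\kappa\ge1$, call a set $\mathcal A$ of matrices *$\kappa$-revealing* if its members have norm at most $\kappa$ and, for every nonempty $U$ and every $\xi\in\mathbb R^U$, there is $\zeta$ with

$$
|\zeta|\le\kappa|\xi|,\qquad |(A[\xi,\zeta])_U|\ge|\xi|/\kappa\quad\text{for all }A\in\mathcal A. \tag{7}
$$

We call such a $\zeta$ a *witness* for $\xi$.

**Lemma 2.2.** *Let $\mathcal A$ be compact.*

*(i) If $\mathcal A$ is revealing, then it is $\kappa$-revealing for some $\kappa$.*

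*(ii) If its members are nonsingular, then there is one $\kappa$ such that $\{A\}$ is $\kappa$-revealing for every $A\in\mathcal A$.*

*Proof:* Part (i): Fix $U$. For each unit vector $\xi_0$, take $\zeta_0$ from (5). The continuous function $\xi\mapsto\min_{A\in\mathcal A}|(A[\xi,\zeta_0])_U|$ is bounded away from zero near $\xi_0$. Finitely many such neighborhoods cover the unit sphere, and (7) follows by scaling.

Part (ii): By Lemma 2.1(i) and Part (i), each $\{A\}$ is $\kappa_A$-revealing for some $\kappa_A$. The same witnesses show that the ball of radius $1/(2\kappa_A^2)$ about $A$ is $2\kappa_A$-revealing. Finitely many of these balls cover $\mathcal A$. □

The next lemma lets unsynchronized agents run through all their joint choices. Let the clock of agent $i$ read $t+o_i$, where the offset $o_i\in\mathbb R$ is arbitrary. Given a finite ordered alphabet $\Sigma$ and $\ell>0$, the *$(\Sigma,\ell)$-schedule* of agent $i$ runs cyclically through $\Sigma$. It changes symbol whenever $t+o_i$ is a multiple of $\ell_i=(\#\Sigma+1)^{i-1}\ell$, and it is right continuous.

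**Lemma 2.3.** *Let $N\le n$ and $g_1,\dots,g_N\in\Sigma$. Every interval of length $(\#\Sigma+1)^n\ell$ contains an open interval of length $\ell$ on which the schedule of each agent $i$ equals $g_i$.*

*Proof:* An interval of length $\ell_{i+1}=(\#\Sigma+1)\ell_i$ contains the interiors of $\#\Sigma$ consecutive holding intervals of agent $i$. One of them carries $g_i$. Apply this successively for $i=N,N-1,\dots,1$. □

Finally, we isolate what the design needs to know about (1). Let $\lambda>0$, and let $\gamma$ be a positive nondecreasing function. An agent is *of type $(\lambda,\gamma)$* if the following holds for all $\rho,t_1>0$, all $d$ and all continuous $e_i$. If $|Z_i(0)|\le\rho$ and $|e_i(t)|\le\rho\,\mathrm e^{-\lambda t}$ on $[0,t_1)$, then

$$
|Z_i(t)|+|G_i(Z_i(t),e_i(t),d(t))|\le\gamma(\rho)\,\mathrm e^{-\lambda t}\quad\text{on }[0,t_1). \tag{8}
$$

**Lemma 2.4.** *Suppose that a $C^1$ function $V_i$ satisfies, for all $d\in\mathbb D$,*

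$$
\alpha_{1i}(|Z_i|)\le V_i(Z_i)\le\alpha_{2i}(|Z_i|),\qquad \frac{\partial V_i}{\partial Z_i}F_i(Z_i,e_i,d)\le-\lambda_0V_i(Z_i)+\pi_i(e_i), \tag{9}
$$

*where $\lambda_0>0$, $\alpha_{1i},\alpha_{2i}\in\mathcal K_\infty$, $\limsup_{s\to0^+}s^2/\alpha_{1i}(s)<\infty$, and $\pi_i$ is smooth and positive definite. Then, for every $\lambda\in(0,\lambda_0/2)$, the agent is of type $(\lambda,\gamma)$ for some $\gamma$.*

*Proof:* For $|e_i|\le\rho$ we have $\pi_i(e_i)\le c(\rho)e_i^2$. By comparison,

$$
V_i(Z_i(t))\le\Big(\alpha_{2i}(\rho)+\frac{c(\rho)\rho^2}{\lambda_0-2\lambda}\Big)\mathrm e^{-2\lambda t}.
$$

So $(Z_i,e_i)$ stays in a compact set determined by $\rho$. On this set, $|Z_i|^2\le c'(\rho)V_i$ and $|G_i|\le c''(\rho)(|Z_i|+|e_i|)$. All the constants can be taken nondecreasing in $\rho$, and (8) follows. □

## 3 Main Result

Our hypothesis on the agents is that of [16].

**Assumption 1.** Each $Z_i$-subsystem of (1) has a function $V_i$ with the properties listed in Lemma 2.4.

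The *integrator system* is the instance $\dot Z_i=-Z_i$, $\dot e_i=\bar u_i$. It satisfies Assumption 1.

**Theorem 3.1.** *Let $\mathcal H$ be a nonempty compact set of real $N\times N$ matrices. For $\mathcal S=\mathcal S_{arb}$, the following are equivalent:*

1. *Problem 1 is solvable for every system (1) that satisfies Assumption 1.*
2. *Problem 1 is solvable for the integrator system.*
3. *$\mathcal H$ is revealing.*

*For $\mathcal S=\mathcal S_{ave}[\tau_d,N_0]$, with any $\tau_d>0$ and $N_0\ge1$, statements 1 and 2 are each equivalent to the nonsingularity of all members of $\mathcal H$.*

Sufficiency is a consequence of the following stronger statement.

**Theorem 3.2.** *Given $(\lambda,\gamma)$, there is a sequence of calm control laws $K_1,K_2,\dots$ with the following property. Take any $N$, any agents (1) of type $(\lambda,\gamma)$, any $b_i\ne0$ and any clock offsets $o_i$. Let $\mathcal H$ be compact, and suppose that either*

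*(a) $\mathcal H$ is revealing and $\mathcal S=\mathcal S_{arb}$, or*

*(b) the members of $\mathcal H$ are nonsingular and $\mathcal S=\mathcal S_{ave}[\tau_d,N_0]$ for some $\tau_d>0$ and $N_0$.*

*Then $K_1,\dots,K_N$ solve Problem 1. The inputs are $C^\infty$, and $Z$, $e$, $\bar u$ and each derivative of $\bar u$ are $O(\mathrm e^{-\lambda t})$.*

The function $\beta$ in (4) may depend on all these data, although the control laws do not.

The idea is as follows. Each agent displaces its output by a candidate value, hoping to cancel its error. An agent that reads a large value raises a flag and sweeps its output over a wide range. If all candidates are right, no flag goes up. If some are wrong, (7) makes the flags spread until they reach every agent whose candidate is wrong. So an agent that stays unflagged for long enough can trust its own candidate, and it steers in that direction.

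**The constants.** Fix a smooth function $\varphi\ge0$ with support in $[1/2,1]$ and integral one. For $n=1,2,\dots$, put $\theta_n=(n!)^{12}$ and

$$
C_n=\{j\theta_n: j\in\mathbb Z,\ |j|\le n^8\},\qquad \Omega_n=\{j\theta_n: j\in\mathbb Z,\ |j|\le n^{10}\}.
$$

A time unit $\varepsilon_n$ determines the kernel $\varphi_n(t)=\varphi(t/\varepsilon_n)/\varepsilon_n$ and four durations:

$$
L_n=2\varepsilon_n(\#\Omega_n+1)^n,\quad L_n'=3^n(n+1)L_n,\quad P_n=(n+1)L_n',\quad T_n=3P_n(\#C_n+1)^n.
$$

Recursively in $n$, we define a gain $k_n$, then $\varepsilon_n$ (by prescribing $T_n$), and then a bound $\Lambda_n$:

$$
\begin{aligned}
k_n&=2\Big(\lambda\theta_{n+1}+n\gamma(n\theta_{n+1})+\sum_{j<n}\Lambda_j\Big),\\
T_n&=\min\Big\{\frac1n,\frac{\theta_n}{3k_n}\Big\},\qquad \Lambda_n=n^{10}\theta_n\int|\dot\varphi_n|\,dt+k_n .
\end{aligned} \tag{10}
$$

**The control law of agent $i$.** Let $\psi_i(t)=\mathrm e^{-\lambda(t+o_i)}$ and $m_i=e_{vi}/\psi_i$. The *level* of the agent at time $t$ is the largest $n\geq1$ with $\sup_{[0,t]}|m_i|>\theta_n$, or $0$ if there is none. At level $n\ge1$ the agent follows three schedules:

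- its *sweep* $\omega_{in}$ is the $(\Omega_n,2\varepsilon_n)$-schedule;
- its *gate* is the $(\{\text{closed},\text{open}\},(n+1)L_n)$-schedule;
- its *candidate* $c_{in}$ is the $(C_n,3P_n)$-schedule.

Its *flag* is up at time $t$ if there is $s\le t$ such that $|m_i(s)|>n^4\theta_n$ and, throughout $[s,t]$, the agent is at level $n$ with its gate open. Otherwise the flag is down. In particular, closing the gate lowers the flag.

A *block* is an interval $jP_n\le t+o_i<(j+1)P_n$ with $j\in\mathbb Z$. The candidate is constant on each block. A block is *quiet* if, throughout it, the agent is at level $n$ with its flag down.

Define two piecewise constant signals $r_{in}$ and $\sigma_{in}$. Both are zero for $t<0$ and whenever the agent is not at level $n$. At level $n$:

- $r_{in}=\omega_{in}$ if the flag is up, and $r_{in}=c_{in}$ if it is down;
- $\sigma_{in}$ is the sign of the candidate in the last completed quiet block, or $0$ if there is none.

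The input is

$$
\bar u_i=\psi_i\sum_{n\ge1}\big(\dot\varphi_n*r_{in}+k_n\,\varphi_n*\sigma_{in}\big). \tag{11}
$$

The sum is locally finite, and its $n$th term is smooth and bounded by $\Lambda_n$. The input is zero as long as $|m_i|$ has not exceeded $1$, so the law is calm.

*Proof of Theorem 3.2:*

**Step 1. Coordinates and choice of a level.** Let $x_i=e_i/(b_i\psi_i)$, $B=\operatorname{diag}(b_i)$ and $E=\operatorname{diag}(\mathrm e^{-\lambda o_i})$. Then

$$
m=A(t)x,\qquad A(t)=E^{-1}H(t)EB,\qquad \dot x_i=\lambda x_i+\frac{G_i}{b_i\psi_i}+\frac{\bar u_i}{\psi_i}.
$$

Multiplication on either side by a fixed nonsingular diagonal matrix preserves Definition 1. By Lemma 2.2, there is a $\kappa$, independent of the switching signal, with the following property. In case (a), the set of all values of $A(\cdot)$ is $\kappa$-revealing. In case (b), each single value is.

Choose an integer $n\ge\max\{10,N,\kappa\}$ so large that

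$$
\frac1n\le|b_i|\mathrm e^{-\lambda o_i}\le n\ \text{ for all }i,\qquad |x(0)|\le\theta_n,\qquad |Z(0)|\le\theta_n.
$$

In case (b), require also $n\ge\max\{N_0,8/\tau_d\}$. We shall show that no agent passes level $n$. From now on we omit the index $n$ from the quantities of this level.

Consider first the law in which levels are capped at $n$. Its input is bounded and depends on the measurements with a delay of at least $\min_{j\le n}\varepsilon_j/2$. So the method of steps gives a unique maximal solution. Along it, write

$$
x_i=p_i+q_i,\qquad q_i=\varphi_n*r_i.
$$

Let $[0,t_1)$ be the maximal interval on which the solution exists and $|p|<n^6\theta$. On this interval,

$$
|x|\le2n^{10}\theta,\qquad |m|\le\kappa|x|\le2n^{11}\theta<\theta_{n+1},\qquad |e(t)|\le n\theta_{n+1}\mathrm e^{-\lambda t}. \tag{12}
$$

By (8) and (10),

$$
\dot p_i=f_i+k\,\varphi_n*\sigma_i,\qquad |f_i|\le k/2, \tag{13}
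$$

where $f_i$ collects $\lambda x_i$, $G_i/(b_i\psi_i)$ and the terms of (11) from lower levels.

An agent is *active* if it is at level $n$, and *dormant* otherwise. Its *entry time* is the infimum of the times at which it is active. The *events* are the time $0$, the at most $N$ finite entry times and, in case (b), the discontinuities of $H$. A time $t\in[0,t_1)$ is *good* if $J=[t-2T,t]$ contains no event.

In Steps 2–4 we fix a good time $t$ and put $\bar p=p(t)$. The set $D$ of dormant agents is constant on $J$, and each $j\in D$ has $q_j=0$ and $|m_j|\le\theta$ there. The set $A(J)$ is $\kappa$-revealing, and witnesses refer to this set. By (10) and (13),

$$
|p(s)-\bar p|\le3kT\le\theta,\qquad s\in J. \tag{14}
$$

We use two facts repeatedly. First, if $r_j$ is constant on $(s-\varepsilon,s-\varepsilon/2)$, then $q_j(s)$ equals that constant. Second, if $\zeta$ is a witness for $\xi\in\mathbb R^U$ and $s\in J$, then (7) gives

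$$
|x(s)-[\xi,\zeta]|\le2\theta\quad\Longrightarrow\quad|\xi|\le n|m_U(s)|+2n^2\theta. \tag{15}
$$

**Step 2. Every dormant agent has $|\bar p_j|\le3n^2\theta$.** Suppose that $D\ne\emptyset$, and let $\zeta$ be a witness for $\xi=\bar p_D$. Then $|\zeta|\le n^7\theta$. So each active $j$ has a symbol $g_j\in C$ with $|\bar p_j+g_j-\zeta_j|\le\theta$.

By Lemma 2.3, $J$ contains an interval of length $3P$ on which $c_j=g_j$ for all active $j$. By the same lemma, this contains an interval of length $(n+1)L$ on which all their gates are closed, so that $r_j=g_j$. At the right endpoint $s$ of the latter interval, $q_j(s)=g_j$ for all active $j$.

By (14), the hypothesis of (15) holds with $U=D$. Hence $|\bar p_D|\le(n+2n^2)\theta\le3n^2\theta$.

**Step 3. Every active agent has a quiet block in $[t-2T,t-T]$.** For each active $j$, now choose $g_j\in C$ with $|\bar p_j+g_j|\le\theta$. By Lemma 2.3, $[t-2T,t-T]$ contains an interval $(a,a+3P)$ on which $c_j=g_j$ for all active $j$. Moreover, $(a,a+L')$ contains an interval $(a',a'+2\varepsilon)$ on which all their gates are closed, and hence all their flags are down.

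Suppose that these flags are down on $(a',a'')$, where $a'+2\varepsilon\le a''<a+3P$. Then $q_j=g_j$ on $[a'+\varepsilon,a''+\varepsilon/2]$ for all active $j$. On this interval, Step 2 and (14) give

$$
|x|\le(3n^2+1)\theta,\qquad |m|\le n(3n^2+1)\theta<n^4\theta.
$$

Readings before $a'+\varepsilon$ have no effect, because the gates closed after them. So the flags are down on $(a',a''+\varepsilon/2)$.

By induction, they are down on $(a',a+3P)$. This interval is longer than $2P$, so it contains a whole block of every active agent.

**Step 4. If an active agent $i$ has a quiet block in $J$ with candidate $c$, then $|\bar p_i+c|<2n^5\theta$.** We pass three times to an open subinterval of this block.

- Each active agent changes its candidate at most once in the block. Since $N\le n$, there is a subinterval of length $P/(n+1)=L'$ on which these candidates have constant values $g_j$. In particular, $g_i=c$.
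- By Lemma 2.3, it contains a subinterval of length $(n+1)L$ on which the gates of all active agents are open.
- There each of their flags changes at most once. So there is a subinterval $J'$ of length $L$ on which these flags are constant.

Let $U$ consist of the dormant agents and the active agents whose flags are down on $J'$. Then $i\in U$. Since the gates are open, $|m_U|\le n^4\theta$ on $J'$.

Put $g_j=0$ for $j\in D$, and let $\xi=(\bar p_j+g_j)_{j\in U}$. Then $|\xi|\le2n^8\theta$, so a witness $\zeta$ has $|\zeta|\le2n^9\theta$. Each $j\notin U$ therefore has a symbol $g'_j\in\Omega$ with $|\bar p_j+g_j'-\zeta_j|\le\theta$.

By Lemma 2.3, $J'$ contains an interval of length $2\varepsilon$ on which $\omega_j=g_j'$ for all $j\notin U$. At its midpoint $s$, we have $q_j(s)=g_j$ for $j\in U$ and $q_j(s)=g_j'$ for $j\notin U$. Now (14) and (15) give

$$
|\bar p_i+c|\le|\xi|\le(n^5+2n^2)\theta<2n^5\theta.
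$$

**Step 5. No agent passes level $n$.** Let $t$ be good, and suppose that $|p_i(t)|\ge2n^5\theta$. By Step 2, agent $i$ is active. By Step 3, at every time in $[t-\varepsilon,t]$ its last completed quiet block lies in $J$. By Step 4, the candidate of that block has sign opposite to $p_i(t)$. Thus $(\varphi_n*\sigma_i)(t)=-\operatorname{sgn}p_i(t)$.

By (13), almost everywhere on the set where $|p_i|\ge2n^5\theta$,

$$
\frac{d}{dt}|p_i|\le-\frac k2\ \text{ at good times},\qquad \frac{d}{dt}|p_i|\le\frac{3k}2\ \text{ at other times}.
$$

Let $[s_0,s_1]\subset[0,t_1)$ be an interval on which $|p_i|\ge2n^5\theta$, with equality at $s_0$. In case (b) we have $8T\le\tau_d$. So in both cases, $[s_0-2T,s_1]$ contains at most $2n+2+(s_1-s_0)/(8T)$ events. The times in $[s_0,s_1]$ that are not good therefore have measure at most $4(n+1)T+(s_1-s_0)/4$. It follows that

$$
|p_i(s_1)|-|p_i(s_0)|\le-\frac k2(s_1-s_0)+2k\Big(4(n+1)T+\frac{s_1-s_0}4\Big)\le3(n+1)\theta.
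$$

Since $|p(0)|\le\theta$, we conclude that $|p|\le3n^5\theta<n^6\theta$ on $[0,t_1)$. By (8) and (12), $(Z,e)$ is bounded there. Hence $t_1=\infty$.

By (12), the cap never acts, so this solution also solves the uncapped closed loop. Any solution of the uncapped loop agrees with it until $\kappa|x|$ reaches $\theta_{n+1}$. By (12) and continuity, this never happens. This proves existence and uniqueness.

**Step 6. The estimate (4).** The integer $n$ can be chosen uniformly for bounded initial states, all $d$ and all $H(\cdot)\in\mathcal S$. So (8) and (12) give

$$
|(Z,e)(t)|\le\bar\gamma(|(Z,e)(0)|)\,\mathrm e^{-\lambda t}
$$

for some positive, continuous, nondecreasing $\bar\gamma$. Only the first $n$ terms of (11) occur, and differentiation acts on $\psi_i$ and the kernels. Hence every derivative of $\bar u$ is $O(\mathrm e^{-\lambda t})$.

Given $\eta>0$, choose $t_2$ with $\bar\gamma(1)\mathrm e^{-\lambda t_2}\le\eta$. For all sufficiently small initial states, uniformly in $d$ and $H(\cdot)$, the solution of (1) with $\bar u=0$ has $|(Z,e)|\le\eta$ and $|m|\le1$ on $[0,t_2]$. It is then the closed-loop solution on $[0,t_2]$, and so $|(Z,e)|\le\eta$ for all time.

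Consequently $|(Z,e)(t)|\le\alpha(|(Z,e)(0)|)$ for some $\alpha\in\mathcal K_\infty$. Taking the geometric mean of the two bounds gives (4) with $\beta(s,t)=\sqrt{\alpha(s)\bar\gamma(s)}\,\mathrm e^{-\lambda t/2}$. □

*Proof of Theorem 3.1:* By Lemma 2.4, finitely many agents that satisfy Assumption 1 have a common type. So sufficiency follows from Theorem 3.2 for both signal classes. Clearly statement 1 implies statement 2.

Suppose that a calm law solves Problem 1 for the integrator system, and take $Z(0)=0$. If $H\xi=0$ with $H\in\mathcal H$ and $\xi\ne0$, then $e\equiv\xi$ is the closed-loop solution for the constant signal $H$. This contradicts (4), and proves necessity for $\mathcal S_{ave}[\tau_d,N_0]$.

Now let $\mathcal S=\mathcal S_{arb}$, and suppose that (5) fails for some $U$ and $\xi$ with $|\xi|=1$. We may assume that $I=U^c$ is nonempty. Choose $T$ with $\beta(1,T)<1/2$, and take $\delta,L$ from (3). Let $\kappa\geq1$ bound the norms of the members of $\mathcal H$, and choose $\eta>0$ with

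$$
\eta\,\mathrm e^{\kappa LT}<\min\{1/2,\ \delta/\kappa\}.
$$

Start from $e(0)=[\xi,0]$ and $t_0=0$. At time $t_j$, choose $H_j\in\mathcal H$ with $(H_j[\xi,e_I(t_j)])_U=0$. Apply $H_j$ until the first time $t_{j+1}$ at which $|e_I-e_I(t_j)|=\eta$, or forever if there is no such time. Causality and uniqueness make this construction consistent.

The times $t_j$ cannot accumulate. If they did, we could extend the signal by a constant to obtain a member of $\mathcal S_{arb}$. Its solution would be discontinuous at the accumulation point.

Let $\Delta(t)=\sup_{[0,t]}|e_U-\xi|$. By construction, $|(e_v)_U|\le\kappa(\Delta+\eta)$. As long as $\kappa(\Delta+\eta)\le\delta$, condition (3) gives

$$
\Delta(t)\le\kappa L\int_0^t(\Delta(s)+\eta)\,ds.
$$

Gronwall's inequality and the choice of $\eta$ yield $\Delta(t)+\eta\le\eta\,\mathrm e^{\kappa Lt}$ on all of $[0,T]$. Hence $|e(T)|>1/2$, which contradicts (4). □

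**Remark 3.1.** Theorem 3.1 does not say when a static law suffices. The estimate (4) is counted from the time at which the controllers start with empty memory. The thresholds shrink exponentially in the original coordinates, and we claim no robustness to persistent measurement noise.

The search in (11) is at least exponentially long in $N$. Some exponential cost is inherent in the problem, even for well-conditioned matrices.

**Proposition 3.1.** *For every $N$, there is a compact revealing set $\mathcal H$ whose members satisfy $\|H\|\le8$ and $\|H^{-1}\|\le4$, with the following property. Let a control law solve Problem 1 for the integrator system and $\mathcal S_{arb}$. Then there are an initial state with $|e(0)|=1$, a switching signal and a time $t^*$ such that $|e|>1/2$ on $[0,t^*]$ and $\int_0^{t^*}|\bar u|\,dt=2^N-1$.*

*Proof:* Let $\mathbf 1$ be the vector of ones and $\mathbf e_j$ the $j$th coordinate vector. Let $\mathcal H$ consist of the matrices

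$$
H_{z,j}=I_N+(\mathbf 1-z)\mathbf e_j^T/z_j,\qquad |z_j|=|z|\in[1/6,3/2].
$$

They satisfy $H_{z,j}z=\mathbf 1$ and $H_{z,j}^{-1}=I_N+(z-\mathbf 1)\mathbf e_j^T$, and the norm bounds follow. Every principal minor is $1$ or $1/z_j$, so $\mathcal H$ is revealing.

Feed the control law the signal $e_v=\rho(t)\mathbf 1$, and let $q(t)=\int_0^t\bar u$. Here $\rho$ is piecewise constant. It is set to $1+|q|$ at time $0$, and again whenever $q$ has moved a distance $1/2$ since the last setting. Stop at the time $t^*\le\infty$ at which the curve $q$ reaches length $2^N-1$. Only finitely many settings occur before $t^*$.

The $2^N$ cubes $\{q:|e^0+q|\le1/2\}$ with $e^0\in\{-1,1\}^N$ are at distance $1$ from each other and $1/2$ from the origin. So the curve misses the cube of some $e^0$. For $e=e^0+q$, we then have $|e|>1/2$ and

$$
|e|\le\rho+\tfrac12\le\tfrac32\rho,\qquad \rho\le|e|+\tfrac52\le6|e|.
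$$

Take $z=e/\rho$, and let $j$ be the first index with $|z_j|=|z|$. The signal $H(t)=H_{z(t),j(t)}$ is measurable and gives $He=\rho\mathbf 1$. So $e$ is the closed-loop solution up to time $t^*$. Finally, (4) forces $t^*<\infty$. □

**Example 1.** Let $N=2$. First take

$$
\mathcal H=\left\{\begin{bmatrix}1&0\\0&1\end{bmatrix},\ \begin{bmatrix}-1&0\\0&-1\end{bmatrix},\ \begin{bmatrix}0&1\\1&0\end{bmatrix}\right\}.
$$

An agent is never told whether it reads its own error, the negative of that error, or the error of the other agent. The convex hull of $\mathcal H$ contains the zero matrix. Nevertheless, $\mathcal H$ is revealing by Lemma 2.1(i). So any two agents that satisfy Assumption 1, such as two of the Lorenz systems in [16], can be globally stabilized under arbitrary switching.

Next, let $\mathcal H$ be the set of plane rotations through angles $\phi\in[0,\phi_0]$. For $U=\{1\}$ the reading is $\xi\cos\phi-\zeta\sin\phi$, and for $U=\{2\}$ it is $\xi\cos\phi+\zeta\sin\phi$. If $\phi_0<\phi^*<\pi$, then $\zeta=\xi\cot\phi^*$ and $\zeta=-\xi\cot\phi^*$, respectively, satisfy (5). If $\phi_0\ge\pi$, then for every $\zeta$ the reading vanishes at some angle.

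So arbitrary switching can be tolerated exactly when $\phi_0<\pi$. For $\phi_0\ge\pi$, every positive average dwell time can still be tolerated. This example also shows that the hypothesis of Lemma 2.1(i) cannot be weakened to finite one-dimensional measure.

## 4 An Application

In [16], the stabilization theorem is used to solve an output regulation problem with relative degree one, known control directions, nonnegative weights and slow switching. We now remove these four restrictions. Consider followers in output feedback form, with relative degrees $\nu_i\ge1$:

$$
\begin{aligned}
\dot z_i&=f_i(z_i,y_i,v,w),\qquad y_i=\chi_{i1},\\
\dot\chi_{ij}&=\chi_{i,j+1}+g_{ij}(z_i,y_i,v,w),\qquad 1\le j<\nu_i,\\
\dot\chi_{i\nu_i}&=b_i(w)u_i+g_{i\nu_i}(z_i,y_i,v,w).
\end{aligned} \tag{16}
$$

The leader is $\dot v=Sv$ with output $y_0(v,w)$, and $e_i=y_i-y_0$. All functions are smooth. The signal $v(t)$ and the constant parameter $w$ lie in known compact sets $\mathbb V$ and $\mathbb W$. We put $d=(v,w)$ and $\mathbb D=\mathbb V\times\mathbb W$.

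Follower $i$ measures only

$$
e_{vi}=\sum_{j=0}^Na_{ij}(t)(y_i-y_j),
$$

where $a_{ii}=0$ and the other weights may have either sign. This is (2) with $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$. The following assumptions are the counterparts for (16) of those in [16].

**Assumption 2.** The eigenvalues of $S$ are semisimple and lie on the imaginary axis. Also, $b_i(w)\ne0$ on $\mathbb W$.

**Assumption 3.** There are smooth functions $\mathbf z_i(v,w)$ with $\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,y_0,v,w)$. The dynamics of $\bar z_i=z_i-\mathbf z_i$, with input $e_i$, satisfy Assumption 1.

Define the steady-state functions

$$
\boldsymbol\chi_{i1}=y_0,\qquad \boldsymbol\chi_{i,j+1}=\frac{\partial\boldsymbol\chi_{ij}}{\partial v}Sv-g_{ij}(\mathbf z_i,y_0,v,w),\qquad \mathbf u_i=\boldsymbol\chi_{i,\nu_i+1}/b_i(w).
$$

**Assumption 4.** Each $\mathbf u_i$ is a polynomial in $v$, with coefficients that depend on $w$ and a known bound on its degree.

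Under these assumptions, $\mathbf u_i(v(t),w)$ is a trigonometric polynomial with frequencies in a known finite set. So it is annihilated by $\Pi_i(d/dt)$ for a known nonconstant monic polynomial $\Pi_i$ with simple imaginary roots.

Following the standard internal model construction [12], choose a controllable single-input pair $(M_i,Q_i)$ with $M_i$ Hurwitz. Choose a row $\Psi_i$ such that $M_i+Q_i\Psi_i$ has characteristic polynomial $\Pi_i$. The control law is

$$
\dot\eta_i=M_i\eta_i+Q_iu_i,\qquad u_i=\Psi_i\eta_i+\Big(\frac d{dt}+1\Big)^{\nu_i-1}\bar u_i, \tag{17}
$$

with $\bar u_i$ given by (11). The derivatives in (17) fall on $\psi_i$ and the kernels, so no measurement is differentiated.

The next lemma is a version of the filtered transformation of Marino and Tomei [19].

**Lemma 4.1.** *Under Assumptions 2–4, there is a pair $(\lambda,\gamma)$ such that, for every $w\in\mathbb W$ and all smooth $\bar u_i$, the system (16), (17) can be written in the form (1) with agents of type $(\lambda,\gamma)$. Its original states are bounded whenever $Z$, $e$, $\bar u$ and the derivatives of $\bar u$ are bounded.*

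*Proof:* We omit the index $i$. The matrices $M$ and $M+Q\Psi$ have disjoint spectra, so $(\Psi,M+Q\Psi)$ is observable by the eigenvector test. Hence $\mathbf u=\Psi\eta^*$ for a bounded solution of $\dot\eta^*=(M+Q\Psi)\eta^*$.

Let $X$ be the vector formed by $\chi_j-\boldsymbol\chi_j$, $1\le j\le\nu$, and $\eta-\eta^*$. Write $\partial=d/dt+1$. Then

$$
\dot X=\mathsf AX+\mathsf B\,\partial^{\nu-1}\bar u+\mathsf g(\bar z,e,d),\qquad e=\mathsf CX,
$$

where $\mathsf g$ is smooth and $\mathsf g(0,0,d)=0$. The linear part is a chain of integrators in series with the internal model. Thus

$$
\det(sI-\mathsf A)=s^\nu\Pi(s),\qquad \mathsf C(sI-\mathsf A)^{-1}\mathsf B=\frac{b\det(sI-M)}{s^\nu\Pi(s)}.
$$

In particular, $\mathsf C\mathsf A^j\mathsf B=0$ for $j<\nu-1$, and $\mathsf C\mathsf A^{\nu-1}\mathsf B=b$. Put

$$
X'=X-\sum_{j=0}^{\nu-2}(\mathsf A+I)^j\mathsf B\,\partial^{\nu-2-j}\bar u,\qquad \mathsf B'=(\mathsf A+I)^{\nu-1}\mathsf B.
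$$

A telescoping sum gives $\dot X'=\mathsf AX'+\mathsf B'\bar u+\mathsf g$, with $e=\mathsf CX'$ and $\mathsf C\mathsf B'=b$. The transfer function of $(\mathsf A,\mathsf B',\mathsf C)$ is that of $(\mathsf A,\mathsf B,\mathsf C)$ multiplied by $(s+1)^{\nu-1}$.

For $Y=X'-\mathsf B'e/b\in\ker\mathsf C$, we therefore obtain

$$
\dot Y=\mathsf A_0Y+\mathsf g_1(\bar z,e,d),\qquad \dot e=\mathsf C\mathsf AY+\mathsf g_2(\bar z,e,d)+b\bar u.
$$

Here $\mathsf g_1,\mathsf g_2$ are smooth and vanish at $(\bar z,e)=(0,0)$. The zero dynamics matrix $\mathsf A_0$ has characteristic polynomial $(s+1)^{\nu-1}\det(sI-M)$. This is the form (1) with $Z=(\bar z,Y)$.

Choose $\lambda\in(0,\lambda_0/2)$ such that $\mathsf A_0+\lambda I$ is Hurwitz for every follower. Lemma 2.4 gives bounds of the form (8) for $\bar z$, $\mathsf g_1$ and $\mathsf g_2$. Variation of constants then gives such a bound for $Y$. The bounds are uniform in $w$, because $\mathbb W$ is compact and $\mathsf A_0$ is continuous in $w$ with fixed spectrum. The last assertion follows by inverting the transformations. □

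Applying Theorem 3.2 to the system of Lemma 4.1 gives the following result.

**Theorem 4.1.** *Under Assumptions 2–4, build the control law (11), (17) from the pair $(\lambda,\gamma)$ of Lemma 4.1. Suppose that $H(\cdot)$ is either*

*(a) measurable, with values in a compact revealing set, or*

*(b) piecewise constant with some positive average dwell time, with values in a compact set of nonsingular matrices.*

*Then, for all $v(t)\in\mathbb V$, all $w\in\mathbb W$, all clock offsets and all initial values of $(z_i,\chi_i,\eta_i)$, the closed-loop solution exists for all $t\ge0$. The signals $z_i,\chi_i,\eta_i,u_i$ are bounded, and $e(t)=O(\mathrm e^{-\lambda t})$.*

**Remark 4.1.** If the weights are nonnegative and every follower is reachable from the leader, then $H$ is an $\mathcal M$-matrix [10]. So case (a) covers arbitrary switching within any compact set of such graphs. By Lemma 2.1, it also covers any finite or compact convex set of signed graphs whose matrices $H$ are nonsingular. The weights here act on the differences $y_i-y_j$, which differs from the bipartite consensus model of [11].

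## 5 Conclusion

For calm distributed control laws and uniform stability estimates, we have characterized the compact sets of matrices over which all systems (1) satisfying Assumption 1 can be globally stabilized. Under arbitrary switching, the set must be revealing. Under any positive average dwell time, its members need only be nonsingular. The two conditions agree for finite sets and for convex sets. One control law covers all the solvable cases and extends to output regulation with arbitrary relative degrees. We leave open whether distinct labels can be dispensed with, and which revealing sets admit a control effort polynomial in $N$.

## References

[1] B. D. O. Anderson and J. B. Moore (1981). Time-varying feedback laws for decentralized control. *IEEE Transactions on Automatic Control*, 26(5), 1133–1139.

[2] R. W. Brockett and D. Liberzon (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7), 1279–1289.

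[3] C. I. Byrnes and J. C. Willems (1984). Adaptive stabilization of multivariable linear systems. *Proceedings of the 23rd IEEE Conference on Decision and Control*.

[4] G. Casadei, L. Marconi and A. Isidori (2014). About synchronization of homogeneous nonlinear agents over switching networks. arXiv:1409.4234.

[5] Y. Chen, T. Liu and J. Huang (2026). Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975.

[6] Y. Dong and J. Huang (2014). Cooperative global robust output regulation for nonlinear multi-agent systems in output feedback form. *Journal of Dynamic Systems, Measurement, and Control*, 136(3), 031001.

[7] Z. Gong and M. Aldeen (1997). Stabilization of decentralized control systems. *Journal of Mathematical Systems, Estimation, and Control*, 7(1).

[8] J. P. Hespanha and A. S. Morse (1999). Stability of switched systems with average dwell-time. *Proceedings of the 38th IEEE Conference on Decision and Control*, 2655–2660.

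[9] R. A. Horn and C. R. Johnson (1991). *Topics in Matrix Analysis*. Cambridge University Press.

[10] J. Hu and Y. Hong (2007). Leader-following coordination of multi-agent systems with coupling time delays. *Physica A*, 374(2), 853–863.

[11] C. Altafini (2013). Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control*, 58(4), 935–946.

[12] J. Huang (2004). *Nonlinear Output Regulation: Theory and Applications*. SIAM.

[13] J. Huang (2024). Adaptive output synchronization for a class of uncertain nonlinear multi-agent systems over switching networks. arXiv:2411.00455.

[14] H. Kobayashi, H. Hanafusa and T. Yoshikawa (1978). Controllability under decentralized information structure. *IEEE Transactions on Automatic Control*, 23(2), 182–188.

[15] W. Liu and J. Huang (2015). Cooperative global robust output regulation for a class of nonlinear multi-agent systems with switching network. *IEEE Transactions on Automatic Control*, 60(7), 1963–1968.

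[16] W. Liu and J. Huang (2015). Cooperative global robust stabilization for a class of nonlinear multi-agent systems and its application. arXiv:1508.04505.

[17] W. Liu and J. Huang (2017). Adaptive leader-following consensus for a class of higher-order nonlinear multi-agent systems with directed switching networks. *Automatica*, 79, 84–92.

[18] J. R. Marden, H. P. Young and L. Y. Pao (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52(5), 2753–2770.

[19] R. Marino and P. Tomei (1995). *Nonlinear Control Design: Geometric, Adaptive and Robust*. Prentice Hall.

[20] B. Mårtensson (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2), 87–91.

[21] Y. Su and J. Huang (2015). Cooperative global robust output regulation for nonlinear uncertain multi-agent systems in lower triangular form. *IEEE Transactions on Automatic Control*, 60(9), 2378–2389.

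[22] M. E. Valcher and I. Zorzan (2017). On the consensus of homogeneous multi-agent systems with arbitrarily switching topology. *Automatica*, 84, 79–85.

[23] Q. Wang, H. E. Psillakis and C. Sun (2018). Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies. arXiv:1805.02932.

[24] S.-H. Wang and E. J. Davison (1973). On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18(5), 473–478.

[25] T. Yang, Z. Meng, G. Shi, Y. Hong and K. H. Johansson (2014). Network synchronization with nonlinear dynamics and switching interactions. arXiv:1401.6541.
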